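\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}

\title{A Twisted Sectors Strategy for One-Shot Circular Formation of Disc-Shaped Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the transfer of $n$ agents from arbitrary distinct positions inside a circle of radius $R$ to its boundary. The agents start together, move along straight lines at a common speed, and stop on arrival. Kumar and Ratnoo gave a collision-free policy for point-sized agents. For every safety distance $d\le R/(1000n)$, we construct headings under which no two agents ever come closer than the smaller of $d$ and their initial distance. Non-overlapping discs of diameter at most $d$ therefore never overlap, even if they touch at the start. Each path exceeds the agent's distance to the circle by at most $26\sqrt{ndR}$. In this motion model, both the condition on $d$ and the bound on the path length are worst-case optimal up to constant factors. The headings are computed once, from the initial positions, in expected time $O(n^3)$.
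\end{abstract}

\section{Introduction}

Placing a swarm on a circle is a basic step in target encirclement and perimeter monitoring. When the robots have little capacity for sensing or communication, it is useful to settle the whole manoeuvre in advance with one command per robot. Nothing corrects such a plan during execution, so the plan itself must allow for the size of the robots.

Circle formation has been studied extensively in the \textit{Look-Compute-Move} model, for point robots \cite{flocchini,maiti} and for discs \cite{mondal}. The robots in those works observe one another repeatedly. The closest work to ours is that of Kumar and Ratnoo \cite{kr}, who use only the initial positions. They send each agent into a search space determined by its convex layer, and prove that point-sized agents moving at a common speed reach distinct goals without meeting \cite[Theorem 3]{kr}. For discs they give no guarantee, and their Monte Carlo studies record occasional conflicts. Their comparison of path lengths with the distance to the circle is also empirical. The SCRAM assignments \cite{scram} use the same motion model with prescribed goals, and their guarantee is likewise for points.

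Known guarantees for discs use other motion models. CAPT \cite{capt} and CAT-ORA \cite{catora} give the robots different speeds so that they arrive together, and require the starts, and also the goals, to be $\sqrt2$ diameters apart. The method of \cite{gravell} resolves conflicts by start delays or changes of altitude. The planners in \cite{solovey,farhana,halperin} bring the discs to their goals one at a time. We know of no earlier guarantee for arbitrary arrangements of discs in the model of \cite{kr}.

This article provides such a guarantee. Its contributions are the following.
\begin{enumerate}
\item For any distinct initial positions and any $d\le R/(1000n)$, a one-shot policy keeps each pair of agents at least as far apart as the smaller of $d$ and its initial distance. Every path is within $26\sqrt{ndR}$ of the shortest one (Theorem \ref{th:main}). The point-agent guarantee of \cite{kr} follows by choosing any such $d$.
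\item Both bounds have the best possible order in this model. The constant $1000$ cannot be replaced by a number below $1/3$, nor the constant $26$ by $1$ (Theorem \ref{th:lower}).
\item If all agents start at least $d/(2\sin(\pi/n))$ from the circle, a simpler policy gives the same separation with no further condition on $R$, although without the path length bound (Theorem \ref{th:margin}).
\end{enumerate}
The main difficulty comes from agents near the boundary, which may have to move inward before they can reach a free goal. It is resolved by dividing the disc into twisted sectors, each of which sends its agents to an arc slightly ahead of it.

Section \ref{sec:pre} collects two geometric tools, and Section \ref{sec:prob} states the problem. Section \ref{sec:main} gives the policy and its analysis. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

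\subsection{Monotone Matchings}

\begin{definition}
Given $m$ points and $m$ unit vectors, a monotone matching is a bijection $\bx_i\mapsto\bu_i$ between them that maximizes $\sum_i\langle\bx_i,\bu_i\rangle$.
\end{definition}

The Hungarian method finds such a matching in $O(m^3)$ operations \cite{burkard}. The exchange argument below is the standard monotonicity argument of quadratic optimal transport \cite{villani}. It was used for collision avoidance in \cite{capt}, where agents are matched to goals. Here they are matched to headings.

\begin{proposition}\label{pr:mono}
In a monotone matching, for all $i,j$ and all $t,t'\ge0$,
\begin{align}
\|(\bx_i+t\bu_i)-(\bx_j+t\bu_j)\|&\ge\|\bx_i-\bx_j\|,\label{eq:m1}\\
\|(\bx_i+t\bu_i)-(\bx_j+t'\bu_j)\|&\ge\tfrac12(t+t')\|\bu_i-\bu_j\|.\label{eq:m2}
\end{align}
\end{proposition}
\begin{proof}
Let $\bw=\bu_i-\bu_j$. Exchanging $\bu_i$ and $\bu_j$ does not increase the sum, so $\langle\bx_i-\bx_j,\bw\rangle\ge0$. This gives \eqref{eq:m1}. Since $\langle\bu_i,\bw\rangle=-\langle\bu_j,\bw\rangle=\|\bw\|^2/2$,
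\[
\langle\bx_i-\bx_j+t\bu_i-t'\bu_j,\bw\rangle\ge\tfrac12(t+t')\|\bw\|^2 .
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:m2}.
\end{proof}

\subsection{Chords and Caps}

Write $\be(\theta)=(\cos\theta,\sin\theta)$.

\begin{definition}
For $b<f$, the cap $K(b,f)$ is the convex hull of the arc $\{\be(\theta):b\le\theta\le f\}$. If $f-b<2\pi$, the chord $\ell(b,f)$ is the segment directed from its back end $\be(b)$ to its front end $\be(f)$.
\end{definition}

The cap is the whole closed unit disc when $f-b\ge2\pi$. Otherwise the chord has direction $\be(\frac{b+f+\pi}{2})$, the signed distance from its line is
\begin{equation}\label{eq:h}
h_{b,f}(\bx)=\cos\tfrac{f-b}{2}-\big\langle\bx,\be(\tfrac{b+f}{2})\big\rangle ,
\end{equation}
and $K(b,f)$ is the part of the disc where $h_{b,f}\le0$. On the circle,
\begin{equation}\label{eq:hs}
h_{b,f}(\be(\theta))=2\sin\tfrac{\theta-b}{2}\,\sin\tfrac{\theta-f}{2}.
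\end{equation}
Three elementary properties are used below. The first two follow from \eqref{eq:hs}.
\begin{enumerate}[label=(P\arabic*)]
\item A point $\bg$ of the unit circle is at distance $\frac12\|\bg-\be(b)\|\,\|\bg-\be(f)\|$ from the line of $\ell(b,f)$.
\item If $b<b'<f'<f<b+2\pi$, then $h_{b,f}<0$ on $\ell(b',f')$ and $h_{b',f'}>0$ on $\ell(b,f)$.
\item A chord divides the disc into two closed caps. The diameter of the smaller one equals the length of the chord.
\end{enumerate}

\section{Circular Distribution Problem}\label{sec:prob}

Let $\mathcal C$ be the circle of radius $R$ about the origin. There are $n\ge3$ agents, and the position of an agent means its centre. The model is that of \cite{kr}:
\begin{enumerate}[label=(A\arabic*)]
\item The initial positions $\bx_{i0}$ are distinct and satisfy $\|\bx_{i0}\|<R$.
\item A central planner knows these positions and sends each agent one heading, a unit vector $\bu_i$.
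\item All agents start at time $0$, move at the same constant speed $v$, and stop on reaching $\mathcal C$.
\end{enumerate}
Time is scaled so that $v=1$. If $\bg_i\in\mathcal C$ is the goal determined by $\bu_i$ and $T_i=\|\bg_i-\bx_{i0}\|$, then
\begin{equation}
\bx_i(t)=\bx_{i0}+\min\{t,T_i\}\,\bu_i .
\end{equation}
The \textit{detour} of the $i$th agent is $T_i-(R-\|\bx_{i0}\|)$.

\begin{definition}
Let $d>0$. A pair $i\ne j$ is $d$-safe if $\|\bg_i-\bg_j\|\ge d$ and
\begin{equation}\label{eq:safe}
\|\bx_i(t)-\bx_j(t)\|\ge\min\{d,\|\bx_{i0}-\bx_{j0}\|\}\quad\forall t\ge0 .
\end{equation}
An assignment of headings is $d$-safe if every pair is.
\end{definition}

The objective is a $d$-safe assignment with small detours. By \eqref{eq:safe}, discs of diameter at most $d$, equal or not, keep disjoint interiors if they have them initially.

\begin{remark}\label{rem:mono}
Suppose that a group of agents is monotonely matched to headings at mutual distance at least $d/L$, and that all its paths have length at least $L$. Then every pair in the group is $d$-safe. Indeed, \eqref{eq:m1} applies while both agents move. Once either has stopped, both have travelled at least $L$, and \eqref{eq:m2} puts them at least $d$ apart.
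\end{remark}

\section{Main Results}\label{sec:main}

Lengths are scaled so that $R=1$, except where $R$ appears explicitly.

\subsection{Proposed Goal Assignment Policy}

The policy has two parts. A chord sweep sends a set of agents to a short arc that is far from all of them. A partition of the disc then supplies such an arc for every agent.

\subsubsection{Chord sweep}
Let $0<d\le L$ and put
\begin{equation}\label{eq:sigma}
\sigma=2\arcsin(d/L).
\end{equation}
Algorithm \ref{alg:sweep} removes the agents in groups. In each round it enlarges a cap in steps, gaining one heading per step, until there are enough headings for the agents in the cap. This stopping rule is the counting device familiar from parking problems \cite{konheim}.

\begin{algorithm}[!hbt]
\caption{Chord Sweep}\label{alg:sweep}
\textbf{Input:} a set $P$ of agents, an angle $f^*$, the step $\sigma$\\
\textbf{Output:} a heading for each agent of $P$
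\begin{algorithmic}[1]
\State $f\gets f^*$
\While{$P\ne\emptyset$}
\State $b\gets$ the largest angle in $(f-2\pi,f)$ for which $\ell(b,f)$ contains an agent of $P$.
\State Put $b_k=b-k\sigma$, $f_k=f+2k\sigma$, $K_k=K(b_k,f_k)$.
\State $q\gets$ the least integer $k\ge1$ with $|P\cap K_k|\le k$.
\State Monotonely match $G=P\cap K_q$ to the headings $\be(\frac{b_j+f_j+\pi}{2})$, $j=0,\dots,q-1$.
\State $P\gets P\setminus G$, \ $f\gets f_q$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sweep}
Let $P$ consist of $m\ge1$ agents inside the unit circle, with $2m\sigma\le L$. Suppose that each of them is at distance at least $L$ from every point of
\[
W=\{\be(\theta):f^*\le\theta\le f^*+2(m-1)\sigma\}.
\]
Then Algorithm \ref{alg:sweep} gives a $d$-safe assignment for $P$ with all goals in $W$.
\end{theorem}
\begin{proof}
The hypotheses imply $L\le2$ and $m\sigma\le1$. Fix a round, and write $h_k=h_{b_k,f_k}$ whenever $f_k-b_k<2\pi$. Each remaining agent lies on exactly one chord with front end $\be(f_0)$. By the choice of $b$ and \eqref{eq:hs}, all remaining agents satisfy $h_0\ge0$.

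\textit{Step 1: The group has $q$ agents and lies in $K_{q-1}$.} The integer $q$ exists and is at most $|P|$. The cap $K_{q-1}$ contains at least $q$ remaining agents, by the choice of $b$ if $q=1$ and by the minimality of $q$ otherwise. The larger cap $K_q$ contains at most $q$. Hence both contain the same $q$ agents.

It follows that $f_0=f^*+2p\sigma$, where $p$ agents were removed in earlier rounds. So $W$ contains the arc from $f_0$ to $f_{q-1}$. It also contains $\be(f_q)$ unless this is the last round.

\textit{Step 2: The goals of $G$ have angles in $[f_0,f_{q-1}]$.} The agent given the $j$th heading travels along a chord $\ell(b',f')$, and its goal is $\be(f')$. The angles can be chosen with $b'+f'=b_j+f_j$, so
\[
b_0+f_0\le b'+f'\le b_{q-1}+f_{q-1}.
\]
If $f'<f_0$, then $b'>b_0$, and (P2) gives $h_0<0$ at the agent, which is false. If $f'>f_{q-1}$, then $b'<b_{q-1}$, and (P2) puts the agent outside $K_{q-1}$, contrary to Step 1. Thus the goals of $G$ lie in $W$, and its paths lie in the convex set $K_{q-1}$.

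\textit{Step 3: Pairs within $G$.} The paths have length at least $L$. The headings are at mutual distance at least $2\sin(\sigma/4)\ge\sin(\sigma/2)=d/L$. So Remark \ref{rem:mono} applies.

\textit{Step 4: Pairs with one agent in $G$ and one in a later group.} Let $\bx$ be an agent left after this round. Since $\bx\notin K_q$, we have $f_q-b_q<2\pi$. All later agents start in the complementary cap $K'=K(f_q,b_q+2\pi)$.

Their goals have angles between $f_q$ and the final angle of $W$. That final angle is at most $b_q+2\pi$. Otherwise $K'$ would be the convex hull of a subarc of $W$ and would have diameter less than $L$, although it contains $\bx$ and $\be(f_q)\in W$. Hence all later paths lie in $K'$.

Since $h_{q-1}\le0$ on the paths of $G$, it suffices to prove $h_{q-1}\ge d$ on $K'$. By \eqref{eq:h}, $h_{q-1}(\be(\theta))$ first increases and then decreases on $[f_{q-1},b_{q-1}+2\pi]$, and it vanishes at both ends. As $h_{q-1}$ is affine, its minimum on $K'$ is attained at $\be(f_q)$ or $\be(b_q)$. By (P1), the values there are
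\[
\sin\sigma\cdot|\ell(b_{q-1},f_q)|\quad\text{and}\quad\sin(\sigma/2)\cdot|\ell(b_q,f_{q-1})|,
\]
where $|\ell|$ denotes length. Each of these two chords has its front end in $W$, has $G$ in one of its caps, and has $\bx$ in the other. Its smaller cap therefore contains an agent and a point of $W$. By (P3) its length is at least $L$. Both values are thus at least $L\sin(\sigma/2)=d$.
\end{proof}

\subsubsection{Twisted sectors}
Assume now that $0<nd\le1/1000$. Set
\begin{equation}
N=\big\lfloor 2/\sqrt{nd}\big\rfloor,\qquad a=2\pi/N,\qquad L=0.9a,
\end{equation}
and define $\sigma$ by \eqref{eq:sigma}. Since $N\ge63$,
\begin{equation}\label{eq:a}
\pi\sqrt{nd}\le a\le3.2\sqrt{nd},\qquad a<0.1,\qquad d<a/90 .
\end{equation}
In particular $\sigma\le2.01\,d/L$, and therefore
\begin{equation}\label{eq:room}
2n\sigma\le\frac{4.02}{0.9\pi^2}\,a<\frac a2 .
\end{equation}

A \textit{frame} consists of a pole $\bc$ with $\|\bc\|\le a/3$ and a reference direction. Let $(r,\phi)$ be the polar coordinates in this frame. For points of $\mathcal C$ these coordinates are written $(\rho,\gamma)$, so that $|\rho-1|\le a/3$. Put
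\[
r_0=\exp(-7a/2),\qquad r_1=\exp(a/2).
\]
For $0<r<r_1$ define the twisted angle, modulo $2\pi$, by
\begin{equation}\label{eq:s}
s=\phi+\tau(r),\qquad\tau(r)=\min\{\log(r_1/r),\,4a\}.
\end{equation}
The level curves of $s$ are radial for $r\le r_0$ and are logarithmic spirals for $r\ge r_0$.

\begin{definition}
For an integer $k$, taken modulo $N$, the twisted sector $S_k$ and its goal arc $V_k$ are
\begin{align*}
S_k&=\{\bx:0<r<r_1,\ ka<s<(k+1)a\},\\
V_k&=\{\bg\in\mathcal C:(k+2)a<\gamma<(k+3)a\}.
\end{align*}
\end{definition}

The sectors are pairwise disjoint, and so are the arcs. Each arc has length at least $(1-a/3)a$. For $\bx\in S_k$ and $\bg\in V_k$, with the angles represented as in the definition,
\begin{equation}\label{eq:off}
a<\gamma(\bg)-s(\bx)<3a,\qquad a<\gamma(\bg)-\phi(\bx)<7a .
\end{equation}

\begin{proposition}\label{pr:len}
If $\bx\in S_k$, $\|\bx\|<1$ and $\bg\in V_k$, then
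\[
L\le\|\bg-\bx\|\le1-\|\bx\|+8a .
\]
\end{proposition}
\begin{proof}
Let $\omega=\gamma(\bg)-\phi(\bx)$. By \eqref{eq:off}, $\|\bg-\bx\|\ge\rho\sin\omega\ge\frac{29}{30}\sin a\ge L$. In the other direction,
\[
\|\bg-\bx\|\le|\rho-r|+\rho\omega\le1-\|\bx\|+\tfrac23a+\tfrac{31}{30}\cdot7a ,
\]
and the last two terms sum to $7.9a$.
\end{proof}

The frame must be placed so that no sector boundary cuts an agent. This is achieved by averaging over placements, in the spirit of the shifting technique of \cite{hochbaum}. Call a frame \textit{admissible} if, for every $i$, $\bx_{i0}\ne\bc$ and
\begin{equation}\label{eq:adm}
\operatorname{dist}\big(s(\bx_{i0}),a\mathbb Z\big)>\frac{3d}{4\,r(\bx_{i0})}.
\end{equation}

\begin{proposition}\label{pr:frame}
Let the pole be uniform in $\{\|\bc\|\le a/3\}$, and let the reference direction be uniform and independent of it. Then the frame is admissible with probability greater than $1/12$. In an admissible frame, the closed disc of radius $d/2$ about each $\bx_{i0}$ lies in a single sector.
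\end{proposition}
\begin{proof}
Fix $i$ and write $\bar r=r(\bx_{i0})$. Given $\bc$, the value $s(\bx_{i0})$ is uniform modulo $a$. So \eqref{eq:adm} fails with probability at most $3d/(2a\bar r)$. The mean of $1/\|\bx_{i0}-\bc\|$ over a disc of radius $a/3$ is largest when that disc is centred at $\bx_{i0}$, and it then equals $6/a$. Summing over $i$ bounds the probability of failure by $9nd/a^2\le9/\pi^2<11/12$.

If \eqref{eq:adm} holds, then $\bar r>15d$, because the left side is less than $1/20$. On the disc of radius $d/2$ about $\bx_{i0}$ we thus have $\frac{29}{30}\bar r\le r<1+a/3+d/2<r_1$. Off the circle $r=r_0$, $\|\nabla s\|\le\sqrt2/r$. Hence a continuous branch of $s$ on this disc differs from its central value by at most
\[
\frac{30\sqrt2}{29\,\bar r}\cdot\frac d2<\frac{3d}{4\bar r}.
\]
It therefore takes no value in $a\mathbb Z$.
\end{proof}

Algorithm \ref{alg:main} combines the two parts.

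\begin{algorithm}[!hbt]
\caption{Goal Assignment Policy}\label{alg:main}
\textbf{Input:} $\bx_{10},\dots,\bx_{n0}$ and $d$, with $R=1$, $nd\le1/1000$\\
\textbf{Output:} $\bu_1,\dots,\bu_n$
\begin{algorithmic}[1]
\State Draw frames as in Proposition \ref{pr:frame} until one is admissible.
\For{each sector $S_k$ that contains an agent}
\State Let $\be(\alpha_k)$ be the clockwise endpoint of $V_k$.
\State Run Algorithm \ref{alg:sweep} on the agents in $S_k$ with $f^*=\alpha_k+\sigma$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:win}
By \eqref{eq:room}, the arc $W$ used for $S_k$ lies in $V_k$, at arc distance at least $\sigma$ from both of its ends. By \eqref{eq:room} and Proposition \ref{pr:len}, the hypotheses of Theorem \ref{th:sweep} hold in every occupied sector.
\end{remark}

\subsection{Result on Guaranteed Inter-agent Collision Avoidance}

Paths from different sectors may cross. The next proposition shows that two points moving at the same speed cannot reach such a crossing together. It relies on two inequalities, valid for $0<a\le0.1$:
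\begin{align}
(1-a/3)\cos7a&>r_0,\label{eq:n0}\\
(1-a/3)(\cos a+\sin a)&>r_1.\label{eq:n1}
\end{align}
In each, the logarithm of the left side minus that of the right side is concave in $a$ and vanishes at $a=0$. It is thus enough to check $a=0.1$, where the inequalities read $0.739\ldots>0.704\ldots$ and $1.058\ldots>1.051\ldots$.

\begin{proposition}\label{pr:meet}
Let $\|\by\|<1$ and $t>0$, and let $\bu_1,\bu_2$ be unit vectors. Suppose, for $i=1,2$, that $\by-t\bu_i\in S_{k_i}$ and that the ray from $\by$ along $\bu_i$ meets $\mathcal C$ in $V_{k_i}$. Then $k_1\equiv k_2\pmod N$.
\end{proposition}
\begin{proof}
By \eqref{eq:off}, the segment from $\by-t\bu_i$ through $\by$ to $\mathcal C$ turns counterclockwise about $\bc$ by an angle in $(0,\pi)$. Hence $\by\ne\bc$, and the counterclockwise angle $\beta_i$ from $\by-\bc$ to $\bu_i$ lies in $(0,\pi)$. Assume $\beta_1\le\beta_2$.

Take Cartesian coordinates with origin $\bc$ and $\by=(Y,0)$, $Y>0$. For $\beta\in[\beta_1,\beta_2]$, let
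\[
\bu=(\cos\beta,\sin\beta),\qquad\bz=\by-t\bu,
\]
and let $\bg$ be the point where the ray from $\by$ along $\bu$ meets $\mathcal C$. Regard the coordinates $r,\phi,s$ of $\bz$ and $\rho,\gamma$ of $\bg$ as functions of $\beta$. Since $\bz$ lies below the first axis and $\bg$ above it, there are continuous branches with
\[
\phi(\by)-\pi<\phi<\phi(\by)<\gamma<\phi(\by)+\pi .
\]
Put $\omega=\gamma-\phi\in(0,2\pi)$ and $D=\gamma-s$. The function $\gamma$ is increasing, because $\bg$ moves counterclockwise along $\mathcal C$. The function $r^2=Y^2+t^2-2Yt\cos\beta$ is also increasing, so $0<r<r_1$ throughout.

The value $\omega(\beta_i)$ equals the second difference in \eqref{eq:off}, since the two agree modulo $2\pi$ and both lie in $(0,2\pi)$. We may therefore choose integer representatives $k_i$ such that
\begin{equation}\label{eq:lab}
k_i=\lfloor s(\beta_i)/a\rfloor=\lfloor\gamma(\beta_i)/a\rfloor-2,\qquad a<D(\beta_i)<3a .
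\end{equation}

Differentiating $\bz=(Y-t\cos\beta,-t\sin\beta)$ gives
\begin{align*}
r^2\phi'&=-t(Y\cos\beta-t)=-t\langle\bz,\bu\rangle,\\
r^2(\log r)'&=tY\sin\beta=t\det(\bz,\bu).
\end{align*}
With $T=\|\bg-\bz\|$ we have $\bu=(\bg-\bz)/T$. Thus $\langle\bz,\bu\rangle=r(\rho\cos\omega-r)/T$ and $\det(\bz,\bu)=r\rho\sin\omega/T$. By \eqref{eq:s},
\begin{equation}\label{eq:ds}
s'=-\frac{t}{rT}\cdot
\begin{cases}
\rho\cos\omega-r,&r<r_0,\\
\rho(\cos\omega+\sin\omega)-r,&r>r_0 .
\end{cases}
\end{equation}
At $r=r_0$ these expressions give the two one-sided derivatives.

Suppose that $a\le D(\beta)\le3a$. Then $\omega=D+\tau(r)\in[a,7a]$, and $7a<\pi/4$. By \eqref{eq:n0} and \eqref{eq:n1}, the derivative \eqref{eq:ds} is negative in both cases. Near such a $\beta$, therefore, $s$ is strictly decreasing and $D$ is strictly increasing.

It follows that $D$ stays in $(a,3a)$. Otherwise, by \eqref{eq:lab}, there would be a last $\beta<\beta_2$ with $D=3a$, after which $D<3a$, or a first $\beta>\beta_1$ with $D=a$, before which $D>a$. Either contradicts the strict increase of $D$ near that point.

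Consequently $s(\beta_2)\le s(\beta_1)$, while $\gamma(\beta_2)\ge\gamma(\beta_1)$. By \eqref{eq:lab}, $k_2\le k_1$ and $k_2\ge k_1$.
\end{proof}

\begin{theorem}\label{th:main}
Let $n$ agents occupy arbitrary distinct positions inside a circle of radius $R$, and let $0<d\le R/(1000n)$. Under (A1)--(A3), the assignment returned by Algorithm \ref{alg:main} is $d$-safe, and
\begin{equation}\label{eq:det}
T_i\le R-\|\bx_{i0}\|+26\sqrt{ndR}\qquad\text{for every }i .
\end{equation}
\end{theorem}
\begin{proof}
Scale to $R=1$. Proposition \ref{pr:len} and \eqref{eq:a} give \eqref{eq:det} and $T_i\ge L$. Pairs in the same sector are $d$-safe by Theorem \ref{th:sweep} and Remark \ref{rem:win}.

Let $\bx_{i0}\in S_k$ and $\bx_{j0}\in S_l$ lie in different sectors. We show that $\|\bx_i(t)-\bx_j(t)\|\ge d$ for all $t$, which also separates the goals. For $t=0$ this follows from Proposition \ref{pr:frame}. Suppose that it fails at some $t>0$, and assume $T_i\le T_j$.

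\textit{Case 1}: $t<T_i$. Let $\by$ be the midpoint of $\bx_i(t)$ and $\bx_j(t)$, so that $\|\by\|<1$. The point $\by-t\bu_i$ is within $d/2$ of $\bx_{i0}$, and it lies in $S_k$ by Proposition \ref{pr:frame}.

Let the ray from $\by$ along $\bu_i$ meet $\mathcal C$ at $\bg'$, and let $\ell(b,f)$ be the chord along which agent $i$ travels. The point $\bg'$ is the front end of a parallel chord, so it is closer to $\be(f)=\bg_i$ than to $\be(b)$. Hence $\|\bg'-\be(b)\|\ge|\ell(b,f)|/2\ge L/2$. Its distance from the line of $\ell(b,f)$ is less than $d/2$, so (P1) yields
\[
\|\bg'-\bg_i\|<2d/L=2\sin(\sigma/2).
\]
Thus $\bg'$ is at arc distance less than $\sigma$ from $\bg_i$, and $\bg'\in V_k$ by Remark \ref{rem:win}.

In the same way, $\by-t\bu_j\in S_l$, and the ray from $\by$ along $\bu_j$ meets $V_l$. This contradicts Proposition \ref{pr:meet}.

\textit{Case 2}: $t\ge T_i$. Agent $i$ is at $\bg_i$, and agent $j$ has travelled at least $L$. Let $\ell(b,f)$ now be the chord of agent $j$. Since $\|\bg_i-\bx_j(t)\|<d$, the point $\bg_i$ is at distance less than $d$ from its line, and $\|\bg_i-\be(b)\|>L-d>2L/3$. By (P1), $\|\bg_i-\bg_j\|<3d/L$. By Remark \ref{rem:win}, however, both arcs between $\bg_i$ and $\bg_j$ have length at least $2\sigma$. So
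\[
\|\bg_i-\bg_j\|\ge2\sin\sigma=\frac{4d}{L}\cos\frac\sigma2>\frac{3d}{L},
\]
which is a contradiction.
\end{proof}

\begin{remark}
For point-sized agents, $d$ is a free parameter and Theorem \ref{th:main} places no restriction on $n$ or $R$. It gives distinct goals and collision-free paths, as in \cite{kr}, together with detours that can be made arbitrarily small.
\end{remark}

When no agent starts near the boundary, a single matching suffices.

\begin{theorem}\label{th:margin}
Let $d>0$ and $R_n=d/(2\sin(\pi/n))$. If $\|\bx_{i0}\|\le R-R_n$ for all $i$, then a monotone matching of the agents to the headings $\be(2\pi j/n)$, $j=1,\dots,n$, is $d$-safe. If $R<R_n$, no assignment is $d$-safe.
\end{theorem}
\begin{proof}
The first claim is Remark \ref{rem:mono} with $L=R_n$. For the second, some two of any $n$ points of $\mathcal C$ are at most $2R\sin(\pi/n)$ apart.
\end{proof}

For a swarm with $\max_i\|\bx_{i0}\|=R_s$, the radius $R_s+R_n$ is thus sufficient, while $\max\{R_s,R_n\}$ is necessary. The ratio of the two is at most $2$, and it tends to $1$ when $R_s=o(nd)$.

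\subsection{Optimality of the Bounds}

The lower bounds come from radial chains of touching discs. They use the first-order contact condition from the rigidity theory of packings \cite{connelly}.

\begin{proposition}\label{pr:chain}
Let $0<\kappa<1$, $\varepsilon=\kappa^3d/2$, $k\ge1$ and $kd+\varepsilon\le R$, and let $\bw$ be a unit vector. Suppose that the swarm includes agents at $\by_j=(R-\varepsilon-jd)\bw$, $j=0,\dots,k$. In every $d$-safe assignment, the heading $\bu$ of the agent at $\by_k$ satisfies $\langle\bu,\bw\rangle<\kappa$.
\end{proposition}
\begin{proof}
Let $\mu_j$ be the component along $\bw$ of the heading at $\by_j$. Consecutive agents start exactly $d$ apart, and both move for a positive time. Their distance must have a nonnegative derivative at $t=0$, so $\mu_0\ge\mu_1\ge\dots\ge\mu_k$.

Suppose that $\mu_k\ge\kappa$. Then $\mu_0\ge\kappa$, so the agent at $\by_0$ travels at most $\varepsilon/\kappa=\kappa^2d/2$ in total. The agent at $\by_1$ has a path longer than $d$, and $\mu_1\ge\kappa$. At time $\kappa d$ its distance from $\by_0$ is
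\[
d\sqrt{1-2\kappa\mu_1+\kappa^2}\le d\sqrt{1-\kappa^2}<d-\kappa^2d/2 .
\]
The two agents are then less than $d$ apart, contrary to \eqref{eq:safe}.
\end{proof}

\begin{theorem}\label{th:lower}
Let $d>0$. Under (A1)--(A3), there are configurations with all initial distances at least $d$ that have the following properties.
\begin{enumerate}[label=(\alph*)]
\item For each $k\ge1$, with $n=3k+1$ and $R=(k+\frac1{16})d$, there is one that admits no $d$-safe assignment.
\item For each $n\ge3$ and $R\ge1000nd$, there is one in which every $d$-safe assignment gives some agent a detour greater than $\sqrt{ndR}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\kappa=1/2$, so that $\varepsilon=d/16$. Form three chains whose directions $\bw$ are $120^\circ$ apart and which share the agent $\by_k$ at the origin. All initial distances are at least $d$. Any heading for the shared agent has component at least $1/2$ along one of the three directions. Proposition \ref{pr:chain} excludes this.

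(b) Take one chain with $k=n-1$ and $\kappa=0.1\sqrt{nd/R}$. Its innermost agent is at distance $H=(n-1)d+\varepsilon\in[\frac23nd,\,nd]$ from $\mathcal C$. By Proposition \ref{pr:chain}, its path length $T$ satisfies
\[
R^2\le(R-H)^2+2TR\kappa+T^2\le(R-H)^2+(T+R\kappa)^2 .
\]
Since $nd\le R/1000$,
\begin{align*}
T-H&\ge\sqrt{H(2R-H)}-R\kappa-H\\
&\ge(1.15-0.1-0.04)\sqrt{ndR}>\sqrt{ndR}.\qedhere
\end{align*}
\end{proof}

For large $k$, the circle in part (a) has room for about $2\pi k$ goals, more than twice the number of agents. The obstruction therefore comes from the motion model.

\subsection{Computational Complexity}

Arithmetic, rounding, elementary functions and uniform sampling are counted at unit cost. Testing a frame takes $O(n)$ operations, and fewer than $12$ frames are needed on average. Sorting the agents by sector takes $O(n\log n)$ operations, and empty sectors are never visited. A round of Algorithm \ref{alg:sweep} with a group of size $q$ takes $O(qn)$ operations for counting and $O(q^3)$ for matching. The group sizes sum to $n$, so all rounds together cost $O(n^2+nq_{\max}^2)$, where $q_{\max}$ is the largest group size.

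The expected total is thus $O(n^3)$ for every input. This is the order of CAPT \cite{capt}, and it exceeds the $O(n^2\log n)$ bound given in \cite{kr} for point-sized agents. Randomness does not affect the guarantee, since Theorem \ref{th:main} holds for every admissible frame.

\subsection{Discussion}

A positive clearance also covers the disturbances that are examined by simulation in \cite{kr}. Suppose that a $d$-safe plan is computed from measured positions that are at least $d$ apart. Suppose also that each agent follows its planned trajectory with a delay in $[0,\delta_t]$ and a position error at most $\delta_p$. By the triangle inequality, the true separation is always at least $d-2\delta_p-v\delta_t$.

The constants in Theorem \ref{th:main} were chosen to keep the proof short. When the circle can be enlarged and detours matter little, Theorem \ref{th:margin} is the more practical result. The configurations in Theorem \ref{th:lower} contain touching discs very near the boundary, so better bounds may hold for more loosely spaced swarms. As in \cite{kr}, the goals need not be equally spaced.

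\section{Illustrative Examples}\label{sec:ex}

Both examples are worked out analytically.

\subsection{Example 1}

This example shows that no choice of goals within the search spaces of \cite{kr} could give Theorem \ref{th:main}. Let $R\ge10d$ be arbitrarily large. Place twelve agents at $(R-0.1d)\,\be(j\pi/3)$ and $(R-1.1d)\,\be(j\pi/3)$, $j=0,\dots,5$. All initial distances are at least $d$.

The convex layers are two regular hexagons, and each search space is a cone of half-angle $30^\circ$ about the outward radius. Consider any goals in the search spaces of the two agents with $j=0$. Their second coordinates differ by at most $1.2d\tan30^\circ<0.7d$. Their first coordinates differ by at most $(0.7d)^2/R<0.05d$. The goals are therefore less than $d$ apart, and discs of diameter $d$ overlap. Algorithm \ref{alg:main} moves the same discs safely whenever $R\ge12000d$.

\subsection{Example 2}

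For $100$ discs of diameter $0.15$ m in a circle of radius $40$ m, conflicts are reported in $3.6\%$ of the random trials in \cite{kr}. Here $R_n<2.4$ m. By Theorem \ref{th:margin}, if the goal circle is enlarged to radius $42.4$ m, then every non-overlapping arrangement with centres in the original circle can be moved onto it without overlap.

\section{Conclusion}\label{sec:con}

One-shot circular formation at a common speed is possible for every non-overlapping arrangement of $n$ discs of diameter at most $d$, provided that $R\ge1000nd$. No agent needs a detour of more than $26\sqrt{ndR}$. Chains of touching discs show that the orders $nd$ and $\sqrt{ndR}$ cannot be improved in this model. The best constant in the radius condition lies between $1/3$ and $1000$, and its value remains open. Other open directions are a faster algorithm and an extension of Theorem \ref{th:main} to general convex boundaries.

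\end{document}
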